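# An Index Theorem for the Max K-Armed Bandit: The Exact Cost of Not Knowing the Best Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Max K-Armed Bandit, trials are divided among $K$ unknown arms and only the best reward counts. We determine which guarantees on the distribution of that reward are possible, at the level of exponential rates. The arms may come from any family of finitely supported integer distributions, or from a regular parametric family such as the Gumbel. A guarantee can be met if and only if it satisfies one explicit inequality, and an index policy then meets it at all reward levels at once. It follows that the worst case has $K-1$ identical inferior arms, and that it is equivalent to a single known arm given by a formula. A policy that knows only the family comes within a factor $2-1/K$ in time of this equivalent arm, and this factor is sharp. For Gumbel arms with a known common scale the factor is one and the equivalent arm has a closed form. In that case we also prove a finite-sample guarantee with an overhead of $O(K\ln^2K)$ trials.

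## Introduction

The *Max K-Armed Bandit* (Cicirello & Smith 2005) models the allocation of restarts among randomized search heuristics. Each restart returns a solution, and the best one is kept. If the best heuristic were known and had distribution function $G$, then $N$ restarts would fail to exceed a level $v$ with probability $G(v)^N$. Dividing the restarts equally among $K$ heuristics guarantees only $G(v)^{N/K}$. The basic question is how much of this factor $K$ can be recovered by learning, and by what policy.

On a combinatorial instance this question also governs the expected loss. There are finitely many objective values, so the expected loss is within constant factors of the probability of missing the best of them.

We answer the question for general families $\mathcal F$ of payoff distributions. If the best arm has density $g$, define its *equivalent arm* by the distribution function

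$$G_K(v)=\sup_{f\in\mathcal F}\int_{x\le v}g^{1/K}f^{1-1/K}.\tag{1}$$

It lies between $G(v)$ and $G(v)^{1/K}$. Our results are as follows.

- One inequality characterizes all attainable rates, and index policies attain all of them (Theorem 2).
- A policy that is told $g$, but not which arm has it, can do as well as the equivalent arm and no better (Theorem 3).
- Not being told $g$ costs at most a further factor $2-1/K$ in time, which is sharp (Theorem 4).
- For Gumbel arms of known common scale it costs nothing. A factor $1+\varepsilon$ suffices once $N$ is a large multiple of $K\ln^2K$ (Theorem 5).

For example, take 100 such Gumbel arms and a level that the best one exceeds about once in 100 trials. Equal division can be 100 times slower than the best arm. The optimal slowdown is about 1.32.

## The Max K-Armed Bandit: Earlier Analyses

Cicirello and Smith (2005) adapted the analysis of Holland (1975) to Gumbel arms. They argued that the observed best arm should receive double exponentially more trials than the others. To pass from two arms to $K$, they took the worst case to be $K-1$ identical inferior arms, the slippage configuration of Bechhofer (1954).

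Later work proved that the regret in the expected maximum vanishes, absolutely or relatively, under particular tail assumptions (Streeter & Smith 2006; Carpentier & Valko 2014; Achab *et al.* 2017; Bhatt, Li, & Samorodnitsky 2021; Baudry, Russac, & Kaufmann 2022). David and Shimkin (2015) gave PAC bounds under a known lower bound on the tails. Nishihara, Lopez-Paz, and Bottou (2016) showed that a slowdown of $K$ is unavoidable without assumptions. To our knowledge, the optimal slowdown for a general family has not been determined.

The closest general results concern other objectives. Foster *et al.* (2021) bound cumulative regret for general model classes by a one-step game, with a gap between the upper and lower bounds. For best arm identification, Komiyama, Tsuchiya, and Honda (2022) express the optimal error exponent as a limit of multi-stage problems.

Several of our tools are classical. Integrals such as (1) go back to Chernoff (1952), and their multivariate forms govern hypothesis exclusion (Ji *et al.* 2024). Our index is a form of reward-biased maximum likelihood (Kumar & Becker 1982; Liu *et al.* 2020). Its analysis uses the maximum likelihood integral of Shtarkov (1987), and tracks the lowest index played, as in Weber (1992).

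## Attainable Rates in the Max K-Armed Bandit

Let $\mathcal F$ be a family of probability densities with respect to one $\sigma$-finite measure on $\mathbb R$. An *instance* assigns a member of $\mathcal F$ to each of $K\ge2$ arms. A policy knows $\mathcal F$ and may randomize. Write $X_N^*$ for its best reward in $N$ trials.

A *profile* is a function $r:\mathcal F\times\mathbb R\to[0,\infty]$ that is nonincreasing and right-continuous in its second argument. A policy *attains* $r$ if, for every instance, every arm $g$ of that instance and every $v$,

$$\limsup_{N\to\infty}P(X_N^*\le v)^{1/N}\le e^{-r(g,v)}.\tag{2}$$

For $0<\alpha\le1$, with the convention $f^0=1$, define

$$u(\alpha,g,v)=-\ln\sup_{f\in\mathcal F}\int_{x\le v}g^\alpha f^{1-\alpha}.$$

Thus $u(1,g,v)=-\ln G(v)$ and $u(1/K,g,v)=-\ln G_K(v)$. For $\alpha\le\alpha'$, Hölder's inequality gives

$$(\alpha/\alpha')\,u(\alpha',g,v)\le u(\alpha,g,v)\le u(\alpha',g,v).\tag{3}$$

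For the first inequality, write $g^\alpha f^{1-\alpha}$ as a geometric mean of $g^{\alpha'}f^{1-\alpha'}$ and $f$. For the second, write $g^{\alpha'}f^{1-\alpha'}$ as a geometric mean of $g^\alpha f^{1-\alpha}$ and $g^\alpha g^{1-\alpha}$. Hölder's inequality also bounds the integral over $(v,v']$ by $(G(v')-G(v))^\alpha$, so $u$ is right-continuous in $v$.

Call $r$ *balanced at $v$* if, for all $k\le K$, all $g_1,\dots,g_k\in\mathcal F$ and all positive $\alpha_1,\dots,\alpha_k$ with sum one,

$$\sum_{i=1}^k\alpha_i\,r(g_i,v)\le\max_{i\le k}u(\alpha_i,g_i,v).\tag{4}$$

We show that this condition characterizes the attainable profiles. After stating our assumptions, we treat one target $v$ and then all targets together.

### Payoff Distribution Assumptions

Call a family *regular* if one of the following holds.

1. All its members are supported on one finite set.
2. It has a compact metric parameter space, and its densities are positive, continuous in the parameter and bounded by one integrable function.

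We assume that $\mathcal F$ is an increasing union of regular families $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$. This covers every family of finitely supported integer distributions. It also covers the Gumbel family with unknown locations and scales.

Fix $v$ and a regular family. A *block* $s$ is a sequence of $m$ rewards, all at most $v$, and $f(s)$ is its likelihood under $f$. Let $\mathcal H$ consist of the probability densities on $(-\infty,v]$ that are proportional to some $g^\alpha f^{1-\alpha}$. Put

$$F(s)=\sup_f f(s),\qquad U(s)=\sup_{h\in\mathcal H}h(s),\qquad C_m=\int U(s)\,ds.$$

Then $F\le U$, and by definition

$$g(s)^\alpha F(s)^{1-\alpha}\le e^{-m\,u(\alpha,g,v)}\,U(s).\tag{5}$$

Regularity is used only to ensure that $C_m\le e^{o(m)}$. On a set of $n$ values, counting empirical distributions gives $C_m\le(m+1)^n$. In the second case, $\mathcal H$ is again compactly and continuously parametrized, with an integrable envelope. For any $\delta>0$, dominated convergence lets us cover it by finitely many sets whose pointwise suprema integrate to at most $1+\delta$. Hence $C_m=O((1+\delta)^m)$.

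### The Single Target Case

An *index round* aimed at $v$ has integer parameters $\ell,m\ge1$. It consists of $\ell+K$ blocks of $m$ trials. Put $L=\ell m$. Each block is given to the arm with the largest index

$$J_i=\sup_{g\in\mathcal F}\Big\{L\,r(g,v)-\sum_s\ln\frac{F(s)}{g(s)}\Big\},\tag{6}$$

where the sum is over the blocks that arm $i$ has received in this round. Ties are broken by arm number. If a reward exceeds $v$, the round *succeeds* and is completed arbitrarily.

**Theorem 1** *The Single Target Theorem:*

*(a) Take $k$, $g_i$ and $\alpha_i$ as in (4), and any $f_1,\dots,f_k\in\mathcal F$. There are $k$ instances, the $j$-th containing $g_j$, such that for every policy and every $N$,*

$$\prod_jP_j(X_N^*\le v)^{\alpha_j}\ge\Big(\min_i\int_{x\le v}g_i^{\alpha_i}f_i^{1-\alpha_i}\Big)^N.$$

*(b) Let $\mathcal F$ be regular, and let $r$ be bounded and balanced at $v$. On any instance containing $g$, an index round fails with probability at most $C_m^{\ell+K}e^{-L\,r(g,v)}$.*

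**Proof** (a) In instance $j$, give arm $j$ the density $g_j$, and give every other arm $i\le k$ the density $f_i$. Give the remaining arms whichever of $g_1,f_1$ has more mass on $(-\infty,v]$.

By Hölder's inequality, the left side is at least the integral, over histories with all rewards at most $v$, of the $\alpha$-weighted geometric mean of the $k$ likelihoods. In this mean, a trial of arm $i\le k$ contributes the factor $g_i^{\alpha_i}f_i^{1-\alpha_i}$. A trial of a remaining arm contributes a factor whose integral is at least that of arm 1. Integrating out the trials from last to first proves the claim.

(b) Fix a failing history of positive likelihood, and omit $v$ from the notation. Indices never increase, because $F(s)$ bounds every likelihood. Let $B$ be the largest index just before the last block of the round. Every final index is at most $B$.

Delete the last block of each arm that was played. Let $n_i$ count the remaining trials of arm $i$, so that $\sum_in_i\ge L$. For a played arm, the index computed from its remaining blocks is at least $B$, since that index was once the largest. Let $\beta_i\ge0$ be the sum of $\ln(U(s)/F(s))$ over these blocks. We claim that

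$$\sum_i\beta_i\ge B.\tag{7}$$

Suppose instead that $\sum_i\beta_i<B'<B$. For each $i$ with $n_i>0$, choose $g_i$ such that

$$\gamma_i:=L\,r(g_i)-B'>\sum_s\ln\frac{F(s)}{g_i(s)}\ge0,$$

the sum being over the remaining blocks. By (5), $n_i\,u(\alpha,g_i)\le\beta_i+\alpha\gamma_i$ for all $\alpha\in(0,1]$.

Choose $M>0$ so that the numbers $\alpha_i=(n_iM-\beta_i)^+/\gamma_i$ sum to one. Whenever $\alpha_i>0$ we have $u(\alpha_i,g_i)\le M$. On the other hand,

$$L\sum_i\alpha_ir(g_i)=B'+\sum_i(n_iM-\beta_i)^+\ge B'+LM-\sum_i\beta_i>LM.$$

This contradicts (4) and proves (7).

The arm with density $g$ has final index at most $B$. Its blocks therefore have likelihood at most $e^{B-Lr(g)}\prod F(s)$. Every other block has likelihood at most $F(s)$. By (7), the whole history has likelihood at most $e^{-Lr(g)}\prod U(s)$, with the product over all $\ell+K$ blocks. The sequence of blocks determines the arms played, so integration gives the bound. ∎

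### Generalization to All Targets

**Theorem 2** *The Index Theorem: A profile is attained by some policy if and only if it is balanced at every $v$. In that case it is attained by a policy made of index rounds, which knows neither $N$ nor $v$.*

**Proof** For necessity, combine (2) with Theorem 1(a) and optimize over the $f_i$.

For sufficiency, enumerate the rationals and let $V_k$ contain the first $k$ of them. Stage $k$ of the policy uses the family $\mathcal F_k$ and the profile $\min(r,k)$. This profile is balanced for $\mathcal F_k$, since shrinking the family increases $u$.

In stage $k$ take $\ell=k$, and choose $m_k$ with $\ln C_{m_k}\le m_k/k$ for all targets in $V_k$. A round then has $N_k=(k+K)m_k$ trials. The stage consists of $(k+1)^2N_{k+1}$ rounds. Each is aimed at the smallest point of $V_k$ that is at least the best reward so far. If there is no such point, the round is played arbitrarily.

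Fix an instance containing $g$, a rational $v$, and $0<\eta<r(g,v)$. In all late stages, a round that starts with best reward at most $v$ has a target at most $v$. By Theorem 1(b), it fails with conditional probability at most $e^{-\eta N_k}$.

At most $k$ rounds succeed in stage $k$. They occupy at most $kN_k$ trials, which is at most a fraction $1/k$ of the length of stage $k-1$. So on the event $X_N^*\le v$, completed failing rounds of late stages occupy $N-o(N)$ trials. There are $o(N)$ rounds, and hence $e^{o(N)}$ possible sets of successful rounds. Summing over these sets gives $P(X_N^*\le v)\le e^{-\eta N+o(N)}$. Right-continuity extends (2) to every real $v$. ∎

## Exploration Strategy

Theorem 2 reduces the design of a strategy to the choice of a balanced profile. Two choices are especially natural. The first is for a policy that knows the distribution of the best arm.

**Theorem 3** *The Identical Arms Theorem: Let $g\in\mathcal F$. For every policy, $N$ and $v$, the supremum of $P(X_N^*\le v)$ over instances made of $g$ and $K-1$ identical arms is at least $G_K(v)^N$. Conversely, one policy has $\limsup P(X_N^*\le v)^{1/N}\le G_K(v)$ for every $v$ and every instance containing $g$.*

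**Proof** For the first claim, apply Theorem 1(a) with $k=K$, $g_i=g$, $f_i=f$ and $\alpha_i=1/K$.

For the second, let $r(g,v)=u(1/K,g,v)$, and let $r$ vanish on all other densities. In (4), let $A$ be the total weight of the copies of $g$. If $A>0$, one copy has weight at least $A/K$. By (3), the right side of (4) is at least $u(A/K,g,v)\ge A\,u(1/K,g,v)$, which is the left side. ∎

The second choice needs no information about the instance.

**Theorem 4** *The Factor Two Theorem: For every $\mathcal F$, the profile $u(1/K,g,v)/(2-1/K)$ is attainable. There is a family on three reward values for which $2-1/K$ cannot be replaced by a smaller constant.*

**Proof** Let $M$ be the right side of (4). By (3),

$$\alpha_i\,u(1/K,g_i,v)\le M\max(\alpha_i,1/K).$$

Some $\alpha_i$ is at least $1/K$, so these maxima sum to at most $1+(K-1)/K$. The profile is therefore balanced.

For sharpness, let $\mathcal F$ consist of the following distributions:

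- the point mass at 0;
- the law $g$ that pays 1 with probability $e^{-1}$, and 2 otherwise;
- for each $c>K$, the law $g_c$ that pays 0 with probability $e^{-c}$, and 2 otherwise.

Then $u(\alpha,g,1)=1$ and $u(\alpha,g_c,1)=\alpha c$. Apply (4) at $v=1$ to $K-1$ copies of $g_c$, each of weight $1/c$, and one copy of $g$. If $u(1/K,\cdot,\cdot)/R$ is attainable, then

$$R\ge1-\frac{K-1}{c}+\frac{K-1}{K}.$$

Now let $c\to\infty$. ∎

These guarantees require far more exploration than a double exponential schedule provides. Take $K=2$, and suppose that a policy attains $r$ with $r(g,v)>u(1,f,v)$. Run it with arm 1 distributed as $f$ conditioned on $x\le v$. Let arm 2 have any law on $(-\infty,v]$ with finite relative entropy $D$ with respect to $g$, and let $n_2$ count its trials. In this run $X_N^*\le v$ surely, so the data processing inequality gives

$$-\ln P_{f,g}(X_N^*\le v)\le N\,u(1,f,v)+D\,\mathbb E[n_2].$$

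Hence $\liminf\mathbb E[n_2]/N>0$. While the search is stalled, even an arm that looks very poor must receive a constant share of the trials.

## Gumbel Arms with a Common Scale

**Problem Formalization:** Arm $i$ is Gumbel with unknown location $b_i$ and known scale $a$. For a reward $X$ of this arm, $Y=e^{-X/a}$ is exponential with rate $\mu_i=e^{b_i/a}$, and small values of $Y$ are good. An arm with location $b$ has $G(v)=e^{-\lambda}$, where $\lambda=e^{(b-v)/a}$.

After a monotone change of variable, this model also covers arms that return the best of an unknown number of draws from a known continuous law. That is the picture of a heuristic with which Cicirello and Smith motivate their assumptions.

**Results:** Put $d(x)=x-1-\ln x$ and $\varphi(q)=-\ln(1-q)$. For $t>0$ define

$$E_t(\lambda)=\min_{0<q<1}\{\varphi(q)+d(\lambda/q)/t\}.$$

Setting the derivative to zero and writing $z=q/(1-q)$ gives

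$$E_t(\lambda)=\ln(1+z)+\frac{d(1+tz)}{t},\qquad\text{where }\lambda=\frac{z(1+tz)}{1+z}.\tag{8}$$

We write $E$ for $E_K$.

**Theorem 5** *The Gumbel Equivalent Arm Theorem:*

*(a) The equivalent arm is $G_K(v)=e^{-E(\lambda)}$. One policy attains the full profile $u(1/K,g,v)=E(\lambda)$, for all locations and all $v$.*

*(b) For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every $K$, one policy satisfies*

$$P(X_N^*\le v)\le\exp\big(-(1-\varepsilon)(N-C_\varepsilon K\ln^2K)\,E(\lambda)\big)$$

*for all locations, all $N$ and all $v\ge b^*=\max_ib_i$, where $\lambda=e^{(b^*-v)/a}$.*

By Theorem 3, no policy can guarantee less than $e^{-NE(\lambda)}$, even if it knows $N$, $v$ and $b^*$. The optimal slowdown is thus $\lambda/E(\lambda)$. By (8), it equals $1+(K-1)\lambda/2+O(K^2\lambda^2)$ as $K\lambda\to0$. It is asymptotic to $\sqrt{K\lambda}/2$ as $K\lambda\to\infty$ with $\lambda\le1$.

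### The Equivalent Arm

Differentiating the minimum gives $\partial_\lambda E_t=z/\lambda$ and $\partial_tE_t=-d(1+tz)/t^2$. In particular $E'=(1+z)/(1+Kz)$, so $E$ is increasing and concave. Also $z\le E(\lambda)\le\lambda\le z(1+Kz)$, which implies

$$\frac{\lambda}{1+K\lambda}\le E(\lambda)\le\lambda.\tag{9}$$

**Lemma 1** *Fix $M>0$, and let $\Lambda(t)$ solve $E_t(\Lambda(t))=M$. Then $E(\Lambda(t))$ is increasing and concave in $t>0$.*

**Proof** It suffices to prove this for $\Lambda$. Put $\omega=tz$, $h=\ln(1+\omega)/\omega$ and $\gamma=1-h$. The constraint reads $\ln(1+z)+z\gamma=M$. As $\omega$ increases, $\gamma$ increases, $z$ decreases, and $t$ increases from 0 to $\infty$. The slope is

$$\Lambda'(t)=-\frac{\partial_tE_t}{\partial_\lambda E_t}=\frac{z^2}{1+z}\cdot\frac{\gamma(1+\omega)}{\omega}>0.$$

Let $s=1/(1+z)\le1$. The derivative of $\ln\Lambda'(t)$ with respect to $\omega$ is

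$$\gamma'\Big(\frac1\gamma-\frac{1+s}{s+\gamma}\Big)-\frac1{\omega(1+\omega)}\le\gamma'\Big(\frac1\gamma-\frac2{1+\gamma}\Big)-\frac1{\omega(1+\omega)}.$$

Here $\gamma'=(h-1/(1+\omega))/\omega$. So the right side is nonpositive exactly when $\omega h^2+2h\le2$. This says that $\ln(1+\omega)+\frac12\ln^2(1+\omega)\le\omega$, which follows from the exponential series. ∎

**Proof of Theorem 5(a)** For $\ell,m>0$ and $q=1/(1+m)$, direct calculation gives

$$\ell+d(\ell m)=\varphi(q)+d(\ell/q).\tag{10}$$

Scale $Y$ so that $X\le v$ means $Y\ge1$. Let $g$ and $f$ have rates $\lambda$ and $\ell$, and put $A=\alpha\lambda+(1-\alpha)\ell$. Then

$$-\ln\int_{x\le v}g^\alpha f^{1-\alpha}=A+\ln\frac{A}{\lambda^\alpha\ell^{1-\alpha}}=\min_{m>0}\big\{\alpha(\lambda+d(\lambda m))+(1-\alpha)(\ell+d(\ell m))\big\}.$$

Apply (10) and minimize over $\ell$ first. This gives $u(\alpha,g,v)=E_{1/\alpha}(\lambda)$.

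To check (4), let $M=\max_iE_{1/\alpha_i}(\lambda_i)$, so that $\lambda_i\le\Lambda(1/\alpha_i)$. By Lemma 1 and Jensen's inequality,

$$\sum_i\alpha_iE(\lambda_i)\le\sum_i\alpha_iE(\Lambda(1/\alpha_i))\le E(\Lambda(k))\le E(\Lambda(K))=M.$$

Theorem 2 now applies. ∎

Part (b) needs a form of this inequality for one arm at a time.

**Lemma 2** *For $B\ge0$ put $c=d(1+K(e^B-1))/K^2$ and $M=B+Kc$. Let $w>0$ and $0<q<1$. If $E(\ell)-w\,d(\ell/q)>B$ for some $\ell>0$, then $\varphi(q)\ge M-c/w$. Moreover, $M\le3B$ when $B\le1$.*

**Proof** The last claim follows from $Kc\le e^B-1$. The case $B=0$ is trivial, so let $B>0$.

By (8) with $z=e^B-1$, the function $E(\Lambda(t))$ has value $M$ and slope $c$ at $t=K$. Lemma 1 gives $E(\Lambda(t))\le B+ct$ for all $t>0$. Take $t=(E(\ell)-B)/c$. Then $\Lambda(t)\le\ell$, so

$$M\le E_t(\ell)\le\varphi(q)+d(\ell/q)/t\le\varphi(q)+c/w.\qquad∎$$

### The Finite-Sample Guarantee

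It suffices to prove Theorem 5(b) with $1-10\varepsilon$ in place of $1-\varepsilon$, where $1/\varepsilon\ge20$ is an integer. Let $n_0$ be the least positive integer with $n_0\ge100\varepsilon^{-3}\ln(Kn_0/\varepsilon)$. Put $L=Kn_0/\varepsilon$, so that $L=O_\varepsilon(K\ln K)$.

**The Policy:** Try every arm once, and then play epochs of $L$ trials. The *unit* of an epoch is the largest point of the grid $\{e^{k\varepsilon}:k\in\mathbb Z\}$ strictly below the smallest $Y$ seen so far. Within the epoch, divide all values of $Y$ by the unit.

An epoch starts with $n_0$ trials of each arm. Every later trial goes to the arm with the largest index

$$J(n,T)=\sup_{\ell>0}\Big\{E(\ell)-\frac nL\,d(\ell T/n)\Big\}.$$

Here $n$ counts the arm's trials in this epoch, and $T$ is the sum of their scaled values. The index is positive, and it is nonincreasing and lower semicontinuous in $T$. It is nondecreasing in $n$, because replacing $d(x)$ by $d(\max(x,1))$ does not change the supremum.

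**Proof of Theorem 5(b)** Fix an epoch and condition on its past. Let $\lambda_i$ be the scaled rates, and let $\lambda_j$ be the largest. Put $E_0=E(\min(\lambda_j,1))\le1$. Call the epoch *early* if $\varepsilon LE_0\ge5\ln L$, and *late* otherwise.

Draw an independent sequence of values for each arm in advance, and let $n_i$ count the trials of arm $i$ in the epoch. Let $\tilde P_\sigma$ be the law under which each value is $\sigma+Z$, with $Z$ exponential at the arm's rate. Comparing densities shows that, for any event $A$ determined by the epoch,

$$P(A,\ \text{all values exceed }\sigma)=\tilde{\mathbb E}_\sigma\big[\mathbf 1_A\,e^{-\sigma\sum_in_i\lambda_i}\big].\tag{11}$$

We also use Chernoff's bound for the mean $\bar Z$ of $n$ exponentials of rate $\ell$. The probability that $\bar Z$ lies beyond $m$, on the side away from $1/\ell$, is at most $e^{-nd(\ell m)}$. In particular,

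$$P(n\,d(\ell\bar Z)\ge s)\le2e^{-s}.\tag{12}$$

**Step 1: late epochs.** We show that, for $0<\sigma\le1$,

$$P(\text{all values exceed }\sigma)\le e^{-(1-6\varepsilon)L\sigma\lambda_j}.\tag{13}$$

In a late epoch $KE_0\le\varepsilon^3/20$, so (9) gives $\lambda_j\le2E_0$. Hence $K\lambda_j\le\varepsilon^3/10$ and $L\lambda_j\le(10/\varepsilon)\ln L$.

Under $\tilde P_\sigma$, we have $|\lambda_i\bar Z-1|\le\varepsilon$ for all arms and all sample sizes in $[n_0,L]$, except with probability

$$\eta\le2KLe^{-n_0\varepsilon^2/4}\le2L^{2-25/\varepsilon}.$$

Work on this event, and write $q=n/T$ and $w=n/L\ge\varepsilon/K$. By (9), arm $j$ has index at least $E(q)\ge\lambda_j/(1+2\varepsilon)$. Any arm $i$ has $q\le\lambda_i/(1-\varepsilon)\le\varepsilon w$, so its index is at most

$$\sup_\ell\{\ell-w\,d(\ell/q)\}=-w\ln(1-q/w)\le\lambda_i/(1-\varepsilon)^2.$$

Every arm chosen by its index therefore has $\lambda_i\ge(1-4\varepsilon)\lambda_j$. Thus $\sigma\sum_in_i\lambda_i\ge H:=(1-5\varepsilon)L\sigma\lambda_j$. By (11), the left side of (13) is at most

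$$(1-\eta)e^{-H}+\eta\le\exp(-H+\eta He^H).$$

Since $\eta e^H\le2L^{2-15/\varepsilon}\le\varepsilon$, this proves (13).

**Step 2: early epochs.** We show that

$$P(\text{all values exceed }1)\le\tfrac12e^{-(1-9\varepsilon)LE_0}.\tag{14}$$

Let $B^*$ be the smallest index at which an arm is chosen. Split according to whether $B^*>E_0$, or $B<B^*\le B'$ for two consecutive multiples $B,B'$ of $E_0/L$ in $[0,E_0]$. In the first case put $B=E_0$ and $x=0$. In the other cases put $x=L(E_0-B')$.

Fix one case. Take $c$ and $M$ from Lemma 2, and put $\kappa=n_0/(n_0+1)$. We use (11) with $\sigma=1$, writing

$$e^{-\sum_in_i\lambda_i}=e^{-\kappa ML}\prod_ie^{n_i(\kappa M-\lambda_i)}.\tag{15}$$

We bound each factor by a function of that arm's own sequence of values. These bounds are independent.

*Any arm.* Let $\nu_i$ be the first $n\ge n_0$ at which the index of arm $i$ is at most $B$. Then $n_i\le\nu_i$. Put $\delta=\kappa M-\lambda_i$. If $\delta\le0$, the factor is at most one. Otherwise we claim that

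$$\tilde{\mathbb E}_1[e^{\delta\nu_i}]\le e^{\kappa cL+2n_0M}.\tag{16}$$

Put $\theta=1-e^{-n_0M}$ and $\theta'=1-e^{-(n_0+1)M}$, so that $\theta/\theta'\ge\kappa$. Let $\psi(\xi)=\theta\ln(1+(e^\xi-1)/\theta)$. Using $\ln(\theta'/\theta)\ge(\theta'-\theta)/\theta'$ and $1-e^{-M}\ge M-M^2/2$, we get

$$\psi(M)=\theta M+\theta\ln\frac{\theta'}{\theta}\ge M-\frac{M}{n_0+1}\,e^{-n_0M}\Big(1+\frac{n_0M}2\Big)\ge\kappa M.$$

The function $\psi$ is concave and $\psi(0)=0$. So $\psi(\xi)\ge\kappa\xi$ on $[0,M]$.

Take $n\ge n_0$ with $\delta n>\kappa cL$. Put $\xi=M-cL/n$ and $m=1/(e^\xi-1)$. Then $\lambda_i<\kappa\xi$, so $\lambda_im<1$. By Lemma 2, $\nu_i>n$ implies that $\bar Z\le m$ after $n$ trials. Moreover,

$$\lambda_i+\theta\,d(\lambda_im)\ge\min_\ell\{\ell+\theta\,d(\ell m)\}=\psi(\xi)\ge\kappa\xi.$$

Chernoff's bound now gives $\tilde P_1(\nu_i>n)\le e^{-(\delta n-\kappa cL)/\theta}$. So $\delta\nu_i$ is stochastically at most $n_0M+\kappa cL+\theta W$, with $W$ standard exponential. Since $\mathbb E[e^{\theta W}]=e^{n_0M}$, (16) follows.

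*The best arm, when $B^*\le B'$.* Write $J_n$ and $T_n$ for the index and sum of arm $j$ after $n$ trials. If $n_j=n$, then the following event $A_n$ occurs: either $n=n_0$ or $J_{n-1}>B$, and also $J_{n'}\le B'$ for some $n'\in[n_0,n]$. Taking $\ell=\lambda_j$ in the index shows that

$$J(n',T)\le B'\quad\text{implies}\quad n'\,d(\lambda_jT/n')\ge x.\tag{17}$$

Let $\pi_n=e^{-n\lambda_j}\tilde P_1(A_n)$. This is the probability that $A_n$ occurs and the first $n$ values of arm $j$ exceed 1. By (12) and (17), $\pi_{n_0}\le2e^{-x}$.

For $n_0<n\le L$, put $k=n-1$ and $s=x+(kM-cL)^+\le4L$. There are two cases.

1. Suppose $J_{n'}\le B'$ for some $n'\le k$. Split the first $k$ values after the $n'$-th. For each part, let $D$ be its length times $d(\lambda_j\bar Z)$, with $D=0$ for an empty part. Apply (10) to each part and (17) to the first. The convexity of $\ln(1+1/m)$ in $m$, followed by Lemma 2, gives
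$$k\lambda_j+D_1+D_2\ge x+k\,\varphi(k/T_k)\ge s.$$
For fixed $n'$, the variables $D_1,D_2$ are independent. By (12), each is stochastically at most $\ln2$ plus a standard exponential. So each $n'$ contributes at most $4(1+s)e^{-s}$ to $\pi_n$.

2. Otherwise $J_k>B'\ge J_n$. Let $\tau$ be the least $T$ with $J(k,T)\le B'$. Monotonicity of the index gives $k<T_k<\tau\le T_n$. With $q=k/\tau$, the contribution to $\pi_n$ is at most
$$\lambda_j^k\,e^{-\lambda_j\tau}\frac{(\tau-k)^k}{k!}\le e^{-k\varphi(q)-kd(\lambda_j/q)}\le e^{-s}.$$
The first inequality uses $k!\ge(k/e)^k$ and (10). The second uses (17) at $\tau$, and Lemma 2 as $T$ increases to $\tau$.

Thus $\pi_n\le21L^2e^{-s}$. The factor of arm $j$ in (15) is at most $\sum_ne^{n(\kappa M-\lambda_j)}\mathbf 1_{A_n}$, and this sum has expectation

$$\sum_{n=n_0}^Le^{\kappa Mn}\pi_n\le21L^3e^{-x+\kappa cL+n_0M}.$$

*All arms together.* Multiply the $K$ bounds, using (16) for arm $j$ as well when $B^*>E_0$. Since $M-Kc=B$ and $Kn_0=\varepsilon L$, each of the $L+1$ cases contributes at most

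$$21L^3\exp(-\kappa BL-x+2\varepsilon LM)\le21L^3e^{-(1-8\varepsilon)LE_0}.$$

Here we used $BL+x\ge(L-1)E_0$ and $M\le3E_0$. In an early epoch, $21L^3(L+1)\le L^5/2\le e^{\varepsilon LE_0}/2$. This proves (14).

**Step 3: combining the epochs.** Let $\mu=\max_i\mu_i$, and let $y$ be the largest grid point strictly below $e^{-v/a}$. Then $e^{-\varepsilon}\lambda\le\mu y\le1$. Put

$$p=e^{-(1-9\varepsilon)LE(\mu y)}.$$

Let $S_k$ be the event that all unscaled values through epoch $k$ exceed $y$. On $S_k$ the next unit is at least $y$. Let $R_k$ count the early epochs, among the first $k$, in which some scaled value is at most 1.

The process $\mathbf 1_{S_k}\,p^{2R_k-k}$ is a supermartingale. For a late epoch this follows from (13) and (9). For an early epoch, the probability in (14) is at most $p/2$, so the expected multiplier is at most $\frac12+(1-p/2)p\le1$.

Each epoch counted by $R_k$ lowers the unit. An early epoch has unit at least $1/(\mu L)$. Every unit is below $W/\mu$, the first value of the best arm, where $W$ is standard exponential. Therefore

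$$R_k\le1+\varepsilon^{-1}\ln(L\max(W,1)).$$

Conditioning on the first $K$ trials now gives

$$P(S_k)\le p^{\,k-2-(2/\varepsilon)\ln L}\;\mathbb E[\max(W,1)^\zeta],\qquad\zeta=(2/\varepsilon)\ln(1/p).$$

We have $\zeta\le Q:=2L/\varepsilon$. By Jensen's inequality, the expectation is at most $(1+Q!)^{\zeta/Q}\le Q^\zeta$. Hence

$$P(S_k)\le p^{\,k-2-(2/\varepsilon)\ln(LQ)}.$$

Finally, $X_N^*\le v$ implies $S_k$ for $k=\lfloor(N-K)/L\rfloor$. Concavity gives $E(\mu y)\ge e^{-\varepsilon}E(\lambda)$. So

$$P(X_N^*\le v)\le e^{-(1-10\varepsilon)(N-N_0)E(\lambda)},\qquad N_0=K+L\Big(3+\frac2\varepsilon\ln(LQ)\Big),$$

the bound being trivial for $N\le N_0$. Since $N_0=O_\varepsilon(K\ln^2K)$, the proof is complete. ∎

## Conclusions

For the probability that the best reward stays below a given level, one inequality describes every attainable exponential rate, and index policies attain them all. On finite solution spaces this also determines the attainable rates for the expected loss.

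Under this criterion, the worst case proposed by Cicirello and Smith is correct for every family covered here: it has $K-1$ identical inferior arms. Their double exponential schedule does not carry over, since a stalled search must give inferior-looking arms a constant share of its trials.

Two limits should be noted. The guarantees in Theorems 2 to 4 are asymptotic in $N$, and for continuous payoffs they do not determine the lower-order terms of the expected maximum. The finite-sample guarantee of Theorem 5 assumes a known common scale. Extending it to unknown scales remains open.

## References

Achab, M.; Clémençon, S.; Garivier, A.; Sabourin, A.; and Vernade, C. 2017. Max K-armed bandit: On the ExtremeHunter algorithm and beyond. *ECML PKDD*, 389–404.

Baudry, D.; Russac, Y.; and Kaufmann, E. 2022. Efficient algorithms for extreme bandits. *AISTATS*.

Bechhofer, R. E. 1954. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics* 25(1).

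Bhatt, S.; Li, P.; and Samorodnitsky, G. 2021. Extreme bandits using robust statistics. arXiv:2109.04433.

Carpentier, A., and Valko, M. 2014. Extreme bandits. *NIPS*.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23(4).

Cicirello, V. A., and Smith, S. F. 2005. The max K-armed bandit: A new model of exploration applied to search heuristic selection. *AAAI*.

David, Y., and Shimkin, N. 2015. The max K-armed bandit: PAC lower bounds and efficient algorithms. arXiv:1512.07650.

Foster, D. J.; Kakade, S. M.; Qian, J.; and Rakhlin, A. 2021. The statistical complexity of interactive decision making. arXiv:2112.13487.

Holland, J. H. 1975. *Adaptation in Natural and Artificial Systems*. University of Michigan Press.

Ji, K.; Mishra, H. K.; Mosonyi, M.; and Wilde, M. M. 2024. Barycentric bounds on the error exponents of quantum hypothesis exclusion. arXiv:2407.13728.

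Komiyama, J.; Tsuchiya, T.; and Honda, J. 2022. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.

Kumar, P. R., and Becker, A. 1982. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control* 27(1).

Liu, X.; Hsieh, P.-C.; Hung, Y.-H.; Bhattacharya, A.; and Kumar, P. R. 2020. Exploration through reward biasing: Reward-biased maximum likelihood estimation for stochastic multi-armed bandits. *ICML*.

Nishihara, R.; Lopez-Paz, D.; and Bottou, L. 2016. No regret bound for extreme bandits. *AISTATS*.

Shtarkov, Y. M. 1987. Universal sequential coding of single messages. *Problems of Information Transmission* 23(3).

Streeter, M. J., and Smith, S. F. 2006. An asymptotically optimal algorithm for the max k-armed bandit problem. *AAAI*.

Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2(4).
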